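# Lower Bounds on the Cost of Locating the Bellman Error

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a planner can save work by evaluating the Bellman error only at well chosen states. For Markov decision processes with $n$ states and a sufficiently long horizon $H=1/(1-\gamma)$, we prove worst-case lower bounds for every randomized planner, whatever functions it backs up and in whatever order. Reaching maximum-norm error $\epsilon H$, for $\epsilon\le 1/10$, takes $\Theta(nH\log(1/\epsilon))$ single-state greedy backups, so value iteration is optimal up to a constant factor. The hard problems have polynomially many states and exponentially many actions, or quasi-polynomially many states and polynomially many actions. With two actions and exact backups of individual actions, error $H/4$ requires $\Omega(nH^{1/3}/\log^3H)$ backups when $H^3\le n\le H^{10}$.

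## 1. Introduction

Many algorithms for Markov decision processes (MDPs) let the Bellman error direct their effort. Parr et al. (2007) turn it into a new basis function, and prove that in the uncontrolled case each such function tightens an error bound at least as fast as a step of value iteration. Forming the function exactly takes a backup at every state, so they also study approximations of it. They leave the controlled case and the maximum norm open.

Attempts to reduce the number of backups have followed two lines. One chooses better *functions* to back up, as in basis generation (Parr et al., 2007; Xia & Wainwright, 2022) and policy iteration (Lagoudakis & Parr, 2003). The other chooses better *states* at which to do so, as in asynchronous dynamic programming (Bertsekas, 1982) and prioritized sweeping (Moore & Atkeson, 1993; McMahan & Gordon, 2005). Known lower bounds for value-iteration methods charge for complete sweeps and confine the iterates to a linear span (Goyal & Grand-Clément, 2023; Lee & Ryu, 2023). They leave open whether good functions and good priorities together could solve every MDP with a number of backups per state that is only polylogarithmic in the size and the horizon.

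Our main contribution is to show that they cannot. We allow arbitrary functions, arbitrary orders, randomization, exact arithmetic and unlimited computation, and we count only backups. Error is measured in the maximum norm, and the horizon $H$ is assumed to exceed a constant.

We consider two kinds of backup. A *greedy backup* maximizes over the actions of one state and returns the transition probabilities of the best action. For these we determine the worst-case complexity up to a constant factor, provided the state and action sets may be large compared with $H$. It is that of plain value iteration. An *action backup* returns an exact expected next value for one state and action. For these we show that $H^{1/3}/\log^3H$ backups per state are needed on average, up to a constant, even with two actions and polynomially many states. We do not show that this second bound is tight.

## 2. Formal Framework and Notation

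An MDP has $n$ states, finitely many actions per state, transition probabilities $P^a_{st}$ and a discount $\gamma$. We write $H=1/(1-\gamma)$. Rewards $R_s\in[0,1]$ depend only on the state. The Bellman operator is

$$(T^*V)[s]=R_s+\gamma\max_a\sum_tP^a_{st}V[t],$$

its fixed point is $V^*$, and the Bellman error of $V$ is $T^*V-V$. If $U\ge T^*U$, then $U\ge V^*$.

A planner knows the states, the rewards and $\gamma$. It learns about transitions through backups of one of two kinds, in which $V\in\mathbb R^n$ is arbitrary.

- A **greedy backup** $(s,V)$ returns $(T^*V)[s]$ and the row $P^a_{s\cdot}$ of a maximizing action. Ties are broken by a fixed order on the actions, which is part of the MDP. In this model actions are identified with their rows.
- An **action backup** $(s,a,V)$ returns $\sum_tP^a_{st}V[t]$.

A planner is *$\epsilon$-accurate* on a class of MDPs if, on each of them and with probability at least $2/3$, it returns $\hat V$ with $\|\hat V-V^*\|_\infty\le\epsilon H$, or a deterministic policy whose value function satisfies this bound. Its cost is its worst-case number of backups. Value iteration from zero is $\epsilon$-accurate with $O(nH\ln(1/\epsilon))$ greedy backups.

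We write TV for total variation distance, KL for Kullback–Leibler divergence and $I$ for mutual information. We use their standard chain rules and Pinsker's inequality.

## 3. Locating the Bellman Error

Consider a long hidden path leading to a rewarding state. Working backward, value iteration has positive Bellman error at just one new state per sweep, and it seems that each of these must be found by search. Turning this into a lower bound raises two questions.

- What stops the planner from backing up a function that reveals every successor at once? We mask the path with decoy transitions.
- Decoys are real transitions, so what stops them from creating shortcuts that make the path irrelevant?

The first subsection analyzes the search abstractly. The next two answer these questions for each kind of backup.

### 3.1. A Search Game

There are $M$ nodes $0,\ldots,M-1$. Each has $b\ge20$ *boxes*, and $N=Mb$. Draw a uniform permutation $\sigma$ of the nodes and independent uniform indices $i_u\in\{1,\ldots,b\}$. Box $(u,i_u)$ carries the *label* $\sigma(u)$, and every other box is blank. We call the triples $(u,i_u,\sigma(u))$ *true*, and put $c_j=\sigma^{-j}(0)$.

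A box answers queries, possibly at random, by a rule that depends only on its label and its own past. Given the labels, the boxes are independent. For a strategy that queries one box, let $\mathsf P_t$ and $\mathsf P_\bot$ be the laws of the transcript when the box has label $t$ and when it is blank. The boxes are *$(\ell,\delta)$-opaque* if every randomized strategy with at most $\ell$ queries satisfies

$$\frac1M\sum_t\mathrm{TV}(\mathsf P_t,\mathsf P_\bot)\le\delta .$$

In this subsection, $\delta$ is small, $\eta=\sqrt\delta$, and $\ell,M\ge1/\delta$. The boxes are $(\ell,\delta)$-opaque, and a deterministic player makes at most $\delta N\ell$ queries. Constants in $O(\cdot)$ do not depend on $\delta$.

To keep the posterior simple, we add a referee who gives the player extra information. To *test* a set of triples from one box, the referee reveals the true triple if the set contains it, which we call a *hit*. Otherwise it *marks* every triple in the set. A node or label is *revealed* when its true triple is.

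For a given box, let $\lambda_t$ be the likelihood ratio of its answers so far under label $t$ against a blank. After each query to a box $(u,i)$ with $u$ unrevealed, the referee takes three steps.

1. It tests the unmarked triples $(u,i,t)$ for which $\lambda_t$ is outside $[1/2,2]$ or undefined.
2. If $u$ is still unrevealed and this was the box's $\ell$th query, it tests all remaining triples of the box.
3. While an unrevealed node is the first coordinate of more than $N/10$ marked triples, or an unrevealed label is the third coordinate of more than $N/10$, it reveals the corresponding true triple. These *forced reveals* are made one at a time.

A label is *worn* once it has at least $N/20$ marks. An *event* is a reveal or a label becoming worn. Simultaneous events are counted in a fixed order, and the game halts if $\lceil\eta M\rceil$ events occur. The *history* consists of all answers and announcements.

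**Lemma 3.1** *At any time, except between a query and its step 1, every unrevealed node $u$ satisfies*

$$\Pr[(u,i,t)\text{ is true}\mid\text{history}]\le\frac{32}N,\qquad \Pr[\sigma(u)=t\mid\text{history}]\le\frac{32}M. \tag{1}$$

**Proof:** A configuration assigns an index and a distinct unrevealed label to each unrevealed node. Its posterior weight is a product with one factor per node. The factor is zero if the assigned triple is marked, and otherwise it is a likelihood ratio in $[1/2,2]$.

One query adds at most $M\le N/20$ marks to a node and at most one to a label. Hence unrevealed nodes and labels have at most $3N/20$ marks each.

Take a configuration containing $(u,i,t)$. Choose another unrevealed node $u'$, with label $t'$, and two indices $j,j'$. Replace the triples of $u$ and $u'$ by $(u,j,t')$ and $(u',j',t)$. Both new triples are unmarked for at least

$$(M-\lceil\eta M\rceil-1)b^2-2\cdot\tfrac{3N}{20}\,b\ \ge\ Mb^2/2$$

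choices, and each such choice retains at least $1/16$ of the weight. A resulting configuration arises in at most $b$ ways, since only the old index of $u'$ is lost. The total weight is therefore at least $Mb/32$ times the weight of the configurations containing $(u,i,t)$. Summing over $i$ gives the second bound. ∎

**Lemma 3.2** *The expected number of events is $O(\delta M)$. In particular, the game halts with probability $O(\eta)$.*

**Proof:** Fix a box $(u,i)$, and follow it until $u$ is revealed, it has had $\ell$ queries, or the game ends. Let $\mathsf Q$ be the law of the game in which this box answers as a blank, although the referee still uses the true labels. Under $\mathsf Q$, the rest of the game is a randomized strategy for querying a blank box. Define $\mathsf P_t$ and $\mathsf P_\bot$ by this strategy. While $u$ has not been hit in step 1, the real law has density at most 2 with respect to $\mathsf Q$.

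Let $F_t$ be the event that $\lambda_t$ leaves $[1/2,2]$. If $F$ is the part of $F_t$ on which the first exit is upward, then $\mathsf P_t(F)\ge2\mathsf P_\bot(F)$, so

$$\mathsf P_t(F)+\mathsf P_\bot(F)\le3\,\mathrm{TV}(\mathsf P_t,\mathsf P_\bot).$$

Downward exits are symmetric. Opacity thus gives

$$\sum_t\big(\mathsf P_t(F_t)+\mathsf P_\bot(F_t)\big)\le6\delta M .$$

It follows that step 1 places at most $12\delta M$ marks on this box in expectation.

Let $h_r(t)$ be the conditional probability, under label $t$, that $\lambda_t$ first exits at the box's $r$th query. It is zero if $\lambda_t$ has already exited or the query is not made. By (1), this query causes a step 1 hit with conditional probability at most $(32/N)\sum_th_r(t)$. Since $\lambda_t\ge1/2$ before exit,

$$\mathbb E\sum_rh_r(t)\le2\,\mathbb E_{\mathsf Q}\sum_rh_r(t)\le4\,\mathsf P_t(F_t).$$

Summing over the $N$ boxes, step 1 causes $O(\delta M)$ hits and $O(\delta MN)$ marks in expectation.

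Step 2 applies to at most $\delta N$ boxes. Each application adds at most $M$ marks and, by (1), causes a hit with probability at most $32M/N$. So step 2 obeys the same bounds.

Finally, the number of forced reveals and worn labels is $O(1/N)$ times the number of marks. Markov's inequality gives the last claim. ∎

The player may thus learn a small constant fraction of $\sigma$. The next result says that this hardly helps it to walk backward from node 0.

**Theorem 3.3** *There is an absolute constant $\delta>0$ with the following property. If $\ell,M\ge1/\delta$ and the boxes are $(\ell,\delta)$-opaque, then no randomized player with at most $\delta N\ell$ queries can return, with probability at least $1/2$, a set of at most $\delta M$ nodes containing $c_1,\ldots,c_\ell$.*

**Proof:** Fix the player's random choices. The revealed edges $u\to\sigma(u)$ form disjoint cycles and paths. Call each path, including an isolated node, a *segment* running from its *tail* to its *head*. The tail $f=c_d$ of the segment containing 0 is the *frontier*. An *epoch* lasts until the edge into $f$ is revealed. We also stop the game if this puts 0 on a revealed cycle.

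Throughout an epoch, $u^*=\sigma^{-1}(f)$ is the head of a segment. Call an event that does not end the epoch a *surprise* if it extends this segment or makes its tail worn. An event leaves at most one altered segment, whose head is determined by the history. By (1), that head is $u^*$ with probability at most $32/M$. The expected number of surprises is therefore $O(\eta)$.

Now condition on the history at the start of an epoch, and let $G$ be the number of nodes on the segment of $u^*$. Segments are disjoint, so (1) gives:

- $\mathbb E\,G\le32$;
- the tail of this segment is worn with probability $O(\eta)$;
- this segment contains 0 with probability at most $32/M$.

There are $O(\eta M)$ epochs. The last item and the bound on surprises show that 0 is put on a revealed cycle with probability $O(\eta)$.

Let $X$ be the number of epochs started. An epoch can end in four ways.

1. *A hit.* The queried box must carry the label $f$, which has probability at most $32/N$ per query. This contributes at most $32\delta\ell$ epochs in expectation.
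2. *A reveal forced by a node.* Each has probability at most $32/M$ of having label $f$. This contributes $O(\eta)$.
3. *A reveal forced by $f$, which was not worn when the epoch began.* Then $f$ gained more than $N/20$ marks during the epoch, at most one per query. This contributes at most $20\delta\ell$.
4. *A reveal forced by $f$, which was worn when the epoch began.* Then the preceding epoch contained a surprise, or began with a worn tail on the segment of its $u^*$. This contributes $O(\eta)+O(\eta)\,\mathbb EX$.

Thus $\mathbb EX\le1+52\delta\ell+O(\eta)+O(\eta)\,\mathbb EX$. For small $\delta$, this gives $\mathbb EX=O(\delta\ell)$.

Without surprises, the final depth $d$ is at most the sum of $G$ over the epochs, and that sum has expectation at most $32\,\mathbb EX$. Together with Lemma 3.2, this shows that with probability $1-O(\eta)$ the game runs to completion and $d<\ell$. In that case the returned set must contain $c_{d+1}=\sigma^{-1}(f)$, which by (1) has conditional probability at most $32\delta$. The player succeeds with probability $O(\eta)$, which is below $1/2$ for small $\delta$. ∎

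From now on, $\delta$ is this constant.

### 3.2. Greedy Backups

Let $\epsilon\le1/10$, and let $C$ be a sufficiently large constant. We assume $H\ge C$ and one of two conditions:

$$\text{(a)}\quad n\ge CH^3\epsilon^{-1}\ln(1/\epsilon),\qquad\qquad\text{(b)}\quad\ln n\ge C\ln^2(H/\epsilon).$$

Set

$$\ell=\left\lfloor\frac{\ln(1/(5\epsilon))}{\ln(1/\gamma)}\right\rfloor,\qquad k=\lfloor\delta n/\ell\rfloor,\qquad r=\lceil n/k\rceil,\qquad D=\lceil H\ln(1/\epsilon)\rceil .$$

Both $\ell$ and $r$ are $\Theta(H\ln(1/\epsilon))$. Also $\gamma^\ell\ge5\epsilon$ and $\gamma^D\le\epsilon$.

The states are the $M=n$ nodes of the game. State 0 is absorbing and has reward 1, and all other rewards are zero. Every other state $u$ has a *link* action, which moves to $\sigma(u)$ and comes last in the tie-breaking order. It also has *decoy* actions.

- Under (a), there is one decoy for each set of $k$ states. It moves to a uniform member of that set.
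- Under (b), there are $m=\lceil5r^3\ln n\rceil$ decoys. Each tosses a fair coin between two states, which are drawn independently and uniformly when the MDP is built.

Following links gives $V^*[c_j]\ge5\epsilon H$ for $j\le\ell$. We first check that the decoys do not raise the value of most states.

**Lemma 3.4** *With probability at least $0.99$, we have $V^*\le2\epsilon H$ outside a set of at most $\delta n$ states.*

**Proof:** Under (a), $k\ge H^2/\epsilon$. Put $U[c_j]=\gamma^jH+\epsilon H$ for the distinct states $c_0,c_1,\ldots$ on the cycle of 0, and put $U=\epsilon H$ elsewhere. The inequality $U\ge T^*U$ holds at state 0 and for the link actions. A decoy has value at most

$$\gamma(\epsilon H+H^2/k)\le\gamma\epsilon(H+1)\le\epsilon H .$$

Hence $V^*\le U$, and $U\le2\epsilon H$ outside $\{c_j:j<D\}$.

Under (b), consider the graph with one link edge and $2m$ coin edges leaving each state. For the analysis, give state 0 such edges too, so that the law of the graph is invariant under relabeling. Let $h=\lceil\log_2(D/\epsilon)\rceil$. Let $B$ be the set of states that can reach 0 by at most $D$ edges, of which at most $h$ are coin edges.

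A path from a given state is specified by a word of edge names. The number of admissible words is at most

$$(D+1)(2mD+1)^h\le n^{1/4},$$

by (b). By symmetry, a fixed word leads to 0 from one state in expectation. Thus $\mathbb E|B|\le n^{1/4}$.

Next fix two different words of length at most $D+1$, and expose their edges from a common starting state. They end at the same state only if a newly exposed edge lands on a state already visited, which has probability $O(D^2/n)$. By symmetry, the expected number of starting states from which both words lead to 0 is also $O(D^2/n)$. The expected number of coins with both outcomes in $B$ is therefore $O(m\,n^{1/2}D^2/n)$. For large $C$, with probability at least $0.99$, there is no such coin and $|B|\le\delta n$.

In that case, every toss lands in $B$ with conditional probability at most $1/2$. A trajectory that starts outside $B$ and reaches 0 within $D$ steps uses more than $h$ coins, and its last $h$ tosses all land in $B$. Under any policy, such a run of $h$ tosses has probability at most $D2^{-h}\le\epsilon$. So $V^*\le\epsilon H+\gamma^DH\le2\epsilon H$ outside $B$. ∎

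**Theorem 3.5** *There are constants $c,C>0$ such that, for $H\ge C$ and $\epsilon\le1/10$, every $\epsilon$-accurate planner needs at least $c\,nH\ln(1/\epsilon)$ greedy backups on each of the following classes:*

*(a) MDPs with $n\ge CH^3\epsilon^{-1}\ln(1/\epsilon)$ states and arbitrary finite action sets;*

*(b) MDPs with $\ln n\ge C\ln^2(H/\epsilon)$ and at most $C(H\ln(1/\epsilon))^3\ln n$ actions per state, each with at most two successors.*

**Proof:** Take $b=20$. A box is queried with a set of at most $k$ nodes. It returns its label if the label lies in the set, and returns nothing otherwise. Against a blank box, $\ell$ queries cover at most $\ell k\le\delta n$ labels, and an uncovered label behaves exactly like a blank. So the boxes are $(\ell,\delta)$-opaque.

A player can simulate the planner as follows. It generates the decoys itself. Given a backup $(u,V)$, it lets $K$ be the $k$ states on which $V$ is largest, breaking ties by index, and queries the 20 boxes of $u$ with $K$. If it finds $\sigma(u)$, it can answer the backup. Otherwise it returns the best decoy. After the $r$th backup at $u$, it finds $\sigma(u)$ outright with $20r$ further queries, and uses this for all later backups at $u$. The simulation costs at most 40 queries per backup.

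The answers are correct whenever $K$ contains the support of a decoy at $u$, since a link leading outside $K$ is then no better than that decoy. Under (a), this always holds.

Under (b), fix $\sigma$, the planner's random choices and the decoys of every state except $u$. In the true run of the planner, each backup at $u$ is then determined by the rows previously returned at $u$. There are at most $n^2+1$ possible rows, so at most $n^{3r}$ sets $K$ can occur in the first $r$ backups there. A fixed $K$ contains no decoy's support with probability

$$(1-k^2/n^2)^m\le n^{-5r}.$$

A union bound over the sets and over $u$ shows that the simulation is exact with probability at least $1-1/n$.

If the planner returns a policy, its rows determine its value function, which we use as $\hat V$. When $\hat V$ is accurate, the set $\{u:\hat V[u]\ge4\epsilon H\}$ contains $c_1,\ldots,c_\ell$. By Lemma 3.4, it has at most $\delta n$ members, except with probability $0.01$. The player thus succeeds with probability at least $2/3-0.01-1/n>1/2$. Theorem 3.3 shows that the planner needs more than $\delta n\ell/2$ backups. ∎

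Taking $\epsilon=1/10$ and $H$ to be a small multiple of $n^{1/3}$ in (a) gives a bound in terms of $n$ alone.

**Corollary 3.6** *With arbitrary finite action sets and $H=O(n^{1/3})$, a $1/10$-accurate planner needs $\Omega(n^{4/3})$ greedy backups.*

### 3.3. Action Backups

Once actions can be examined individually, the maximization no longer masks anything. We instead hide each link as one large entry in a row of many smaller, noisy entries. All asymptotic notation in this subsection refers to $H\to\infty$. Let $H^3\le n\le H^{10}$, and reset the parameters to

$$L=\lceil\ln H\rceil,\quad W=\lfloor H^{1/3}\rfloor,\quad\ell=\lfloor W/L^3\rfloor,\quad k=\lceil HL^2\rceil,\quad\Lambda=WL^2,\quad M=kW .$$

Let $b$ be the largest power of two with $Mb\le n/2$. Then $N\ge n/4$, and for large $H$ we have $b\ge20$ and $M^2\le n/2$.

Split the nodes into $k$ blocks of size $W$. Each box draws a set $Z$ containing one uniform node from each block. If the box has label $t$, the choice in the block of $t$ is replaced by $t$. The box then holds the vector $x\in\mathbb R^M$ given by

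$$x_v=\frac{L+g'_v}M+\mathbf 1[v\in Z]\,(L+g_v)+\Lambda\,\mathbf 1[v\text{ is the label}], \tag{2}$$

where all $g_v$ and $g'_v$ are independent standard Gaussians. A query is a vector $\phi$, and the answer is the exact inner product $\phi\cdot x$.

**Lemma 3.7** *For large $H$, these boxes are $(\ell,\delta)$-opaque.*

**Proof:** It suffices to consider deterministic strategies. Let $\mathsf P'_t$ be the law of the transcript of a blank box conditioned on $t\in Z$. The average of $\mathsf P'_t$ over any one block is $\mathsf P_\bot$.

First compare $\mathsf P'_t$ with $\mathsf P_t$. Condition on $Z$ and $g'$. The answers are then adaptive linear measurements of a standard Gaussian vector with one coordinate per block. The label shifts the coordinate $\beta$ of its block by $\Lambda$. Orthonormalize the queries, restricted to $Z$, to obtain at most $\ell$ unit vectors $w_j\in\mathbb R^k$. Convexity and the chain rule give

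$$\mathrm{KL}(\mathsf P'_t\,\|\,\mathsf P_t)\le\frac{\Lambda^2}2\,\mathbb E\Big[\sum_jw_j[\beta]^2\ \Big|\ t\in Z\Big],$$

where the expectation is for a blank box. Averaging over $t$ within a block removes the conditioning. Averaging next over the blocks gives at most $\Lambda^2\ell/(2k)\le1/(2L)$.

Now compare $\mathsf P'_t$ with $\mathsf P_\bot$. Let $y$ be the transcript of a blank box, and let $Z_\beta$ be its choice in block $\beta$. These choices are independent, so

$$\frac1M\sum_t\mathrm{KL}(\mathsf P'_t\,\|\,\mathsf P_\bot)=\frac1k\sum_\beta I(Z_\beta;y)\le\frac{I(Z,g;y)}k .$$

We may assume that the queries are orthonormal in $\mathbb R^M$. Given $Z$, $g$ and the earlier answers, each answer is then Gaussian with variance $M^{-2}$. Its unconditional second moment is at most $\mathbb E\|x\|_2^2$, which is polynomial in $H$. Since Gaussians maximize entropy for a given second moment, each answer carries $O(L)$ information. The right side is $O(\ell L/k)=o(1)$.

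Pinsker's inequality, Jensen's inequality and the triangle inequality complete the proof. ∎

We now build the MDP. Node 0 is an absorbing state with reward 1, and all other rewards are zero. Every other node $u$ is the root of a complete binary tree of $b-1$ states. The two actions lead deterministically to the two children, except at the bottom level. The $b$ actions available at that level correspond to the boxes of $u$.

The action of a box moves to a *gate* state $(u,v)$ with probability $x_v/(4Lk)$, and returns to $u$ with the remaining probability. At gate $(u,v)$, one action leads to $u$ and the other to $v$. This uses at most $Mb+M^2\le n$ states, and we pad with absorbing states. Only the box actions are unknown, and a backup of one of them is a single query to its box.

**Lemma 3.8** *With probability $1-o(1)$, the transition probabilities are valid, $V^*[c_j]\ge0.9H$ for $j\le\ell$, and $V^*[u]\le0.1H$ for every node $u$ outside $Y=\{c_0,\ldots,c_{W-1}\}$.*

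**Proof:** A Gaussian exceeds $L$ in absolute value with probability at most $2e^{-L^2/2}$. Given $\sigma$, the number of members of $Z\cap Y$ other than the box's label is a sum of independent indicators with mean at most 1. It exceeds $L$ with probability at most $1/L!$. Both bounds decay faster than any power of $H$, so we may assume that neither event occurs in any box.

Then $x\ge0$ and $\sum_vx_v\le2L+2Lk+\Lambda\le4Lk$, so the transitions are valid. Call a transition from a labeled box to the gate of its label a *link step*. Its probability lies between $q$ and $2q$, where

$$q=\frac\Lambda{4Lk}=(1+o(1))\frac W{4HL}.$$

From $c_j$, repeatedly choose the labeled box, returning from every gate except that of the label. One attempt takes $O(L)$ steps. The expected time to reach 0 is therefore $O(\ell L/q)=O(H/L)$. Jensen's inequality gives $V^*[c_j]\ge(1-o(1))H$.

Call a transition from a box to a gate $(u,v)$ a *stray step* if $v\in Y$ and $v$ is not the label of the box. At any time, a stray step has conditional probability at most

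$$\frac{2L^2+2L}{4Lk}\le\frac1{HL}.$$

Without stray steps, a node $c_j\in Y$ can first be entered only by a link step from $c_{j+1}$. Reaching 0 from a node outside $Y$ then takes at least $W$ link steps.

Under any policy, the first $3H$ steps contain a stray step with probability $O(1/L)$. They contain $O(Hq)=O(W/L)$ link steps in expectation, and hence at least $W$ with probability $O(1/L)$. So $V^*[u]\le(e^{-3}+O(1/L))H\le0.1H$. ∎

**Theorem 3.9** *There are constants $c,C>0$ such that, for $H\ge C$ and $H^3\le n\le H^{10}$, every $1/4$-accurate planner for two-action MDPs with $n$ states needs at least*

$$c\,\frac{nH^{1/3}}{\ln^3H}$$

*action backups.*

**Proof:** Run the planner on the MDP above, cutting it off if it exceeds its budget. If it returns a policy, that policy uses one box per node. Reading these boxes takes at most $M^2=o(N\ell)$ further queries and determines the policy's value at every node.

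In either case we have an estimate $\hat V$ on the nodes. By Lemma 3.8, with probability $2/3-o(1)$ the set $\{u:\hat V[u]\ge H/2\}$ contains $c_1,\ldots,c_\ell$ and has at most $W\le\delta M$ members. Lemma 3.7 and Theorem 3.3 show that the planner needs $(1-o(1))\delta N\ell$ backups. ∎

One next-state sample can be drawn with $O(\log n)$ action backups, by repeatedly halving the set of possible successors. Up to that factor, Theorem 3.9 also covers planners that mix exact backups with simulation.

### 3.4. Comparison with Bellman-error-based Methods

A greedy backup returns a whole row. Once a greedy policy has been found, evaluating it, generating Bellman error basis functions for it and solving for their linear fixed point are all free in our model. Theorem 3.5 therefore applies to every way of combining these operations with greedy improvement, including ways that examine only selected states. The work of $\Omega(H\ln(1/\epsilon))$ sweeps is still required on the classes in the theorem.

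This cost comes from finding where the Bellman error is. The function $V^*$ minimizes $\sum_sV[s]$ over the convex set $\{V:V\ge T^*V\}$. Suppose that, for any proposed $V$, we were given a state with positive Bellman error for free, or told that none exists. One greedy backup at that state would yield a separating hyperplane. The cutting-plane method of Vaidya (1996) would then need only $O(n\log(nH/\epsilon))$ backups.

### 3.5. Comparison with Earlier Lower Bounds

The bounds of Goyal and Grand-Clément (2023) and Lee and Ryu (2023) assume complete sweeps and a span condition. Those of Eppstein (2023) for shortest paths assume a fixed sequence of edge relaxations. Dereziński et al. (2026) treat all randomized algorithms, but for complete products with general matrices, which need not be stochastic. Azar et al. (2013) count samples, and Chen and Wang (2017) count reads of particular data structures. An exact backup of an arbitrary function is more powerful than a single sample or read.

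The closest argument that we know is that of Carmon et al. (2021), who place each link of a hidden chain in a random one of many convex functions. We borrow this idea. Their chain is concealed by a random rotation in a space of very high dimension. A Bellman operator must be monotone and has as many constraints as dimensions, so we need decoys and a separate argument that they create no shortcuts.

Section 3.1 is in the tradition of pointer chasing (Nisan & Wigderson, 1993), and Lemma 3.1 is a switching argument of a standard kind. The first half of Lemma 3.7 follows the analysis of adaptive sensing by Arias-Castro et al. (2013).

## 4. Future Work

For two actions, our results place the exponent of $H$ in the number of backups per state between $1/3$ and 1. Its exact value remains to be determined. It would also be useful to prove Theorem 3.5 with the numbers of states and actions both polynomial in $H$, and to find the complexity of greedy backups when $H$ is much larger than $n^{1/3}$.

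Our hard problems rely on control and on the maximum norm, since their value is concentrated on few states. The theorems make no claim about uncontrolled processes or about the norm weighted by a stationary distribution.

## 5. Conclusion

We have analyzed the cost of planning when the Bellman error may be evaluated for any function at any state. For sufficiently large state and action sets, no randomized combination of feature generation and prioritization improves on the worst-case number of greedy backups of value iteration by more than a constant factor. With two actions, polynomially many states and exact access to each action's expected values, the number of backups per state must still grow polynomially with the horizon.
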